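# The Analytic Center of Total Variation Inpainting Is Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an analysis Lasso has several solutions, the logarithmic barrier selects one of maximal support, the analytic center. We determine what this solution looks like when anisotropic total variation is used to fill a rectangular hole. As the resolution grows, an edge crossing the hole from corner to corner is replaced by the ramp $F\big((F^{-1}(t_1)+F^{-1}(t_2))/\sqrt2\big)$, where $F$ is the normal distribution function. We prove this formula in every dimension, with an error worth a bounded number of pixels. For a generic black and white picture observed in noise, the limit is a mosaic of such ramps. We also compute the limit for all concave power gauges, and find that the geometric mean is the threshold below which the limit detaches from the boundary data.

**Key words.** analysis sparsity, analytic center, total variation, inpainting, limit shape

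**AMS subject classifications.** 90C25, 90C51, 49J45, 94A08

## 1. Introduction

An image $x_0$ is to be recovered from data $y=\Phi x_0+w$, where $\Phi$ is linear and $w$ is a noise. Sparse analysis regularization estimates it by an element of

$$
\mathbf X_\lambda=\operatorname*{Argmin}_x\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|D^*x\|_1 . \tag{1.1}
$$

Barbara, Jourani and Vaiter [3] study this set when it is not a singleton. If $\operatorname{Ker}D^*\cap\operatorname{Ker}\Phi=\{0\}$, it is a polytope, and its relative interior consists of the solutions for which $D^*x$ has the largest possible support $I$. They reach such a maximal solution along the central path of the logarithmic barrier, whose limit is the *analytic center*

$$
\bar x=\operatorname*{argmax}_{x\in\mathbf X_\lambda}\ \prod_{i\in I}|(D^*x)_i| . \tag{1.2}
$$

The faces of $\mathbf X_\lambda$ were later described by Dupuis and Vaiter [5].

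These results locate $\bar x$ inside a polytope. We ask what it looks like as an image. The natural test case is total variation inpainting [4], in which $\Phi$ erases a block of pixels and $D^*$ is the discrete gradient. Non-uniqueness is then the rule, because all monotone staircases between two points have the same $\ell^1$ length (see [6] for the continuous setting). The reconstruction of an oblique edge is therefore decided by the selection rule (1.2).

The closest earlier work comes from a different field. The optimality equation of (1.2) is the *enharmonic* equation of Abrams and Kenyon [1], which governs tilings by rectangles of prescribed areas. For suitable boundary data on $\mathbb Z^2$, they prove convergence to a solution of $u_{11}/u_1^2+u_{22}/u_2^2=0$, without a rate [1, Theorem 11]. They compute the example of a square numerically [1, Figure 5]. Kenyon and Prause [9] parametrize the local solutions of this equation, and point out that matching prescribed boundary values in such parametrizations is a nontrivial problem. To our knowledge, the limit on the square has not been identified, no error bound is known, and the link with (1.1) has not been made.

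## 2. Contributions

The pixels form a box $V\subset\mathbb Z^d$, and the hole $H$ is a box in its interior. **Throughout, $\Phi$ is the restriction to $V\setminus H$, and $D^*$ takes forward differences along the edges of the grid.** The kernel condition of [3] then holds.

Let $\partial H$ be the set of pixels outside $H$ with a neighbor in $H$, and let $E$ be the set of edges with an endpoint in $H$. For $g\in\mathbb R^{\partial H}$, let $\mathbf X(g)$ be the set of extensions of $g$ to $H$ that minimize $\sum_{e\in E}|(D^*x)_e|$.

**Definition 2.1.** Among the elements of $\mathbf X(g)$ with the largest number of nonzero differences on $E$, the *center* $C(g)$ is the one that maximizes the product $\Pi(x)$ of their absolute values.

The basic case is $H=\prod_{i=1}^d\{1,\dots,n_i\}$ with *step data*: $g_k=0$ if some $k_i=0$, and $g_k=1$ if some $k_i=n_i+1$. We write $\gamma^n$ for its center. Let $F$ and $\phi$ be the standard normal distribution function and density, and set

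$$
G(t)=F\Big(\frac{F^{-1}(t_1)+\dots+F^{-1}(t_d)}{\sqrt d}\Big),\qquad t\in(0,1)^d .
$$

Our main result, proved in Section 4, says that $\gamma^n$ is a sampling of $G$.

**Theorem 2.2.** *There are absolute constants $K$ and $n_0$ with the following property. Suppose that $\min_i n_i\ge n_0$ and $\max_i n_i\le(\min_i n_i)^2$. For $k\in H$, put $\xi_i=F^{-1}(k_i/(n_i+1))$. Then*

$$
\Big|F^{-1}(\gamma^n_k)-\frac1{\sqrt d}\sum_{i=1}^d\xi_i\Big|\le\frac K{\sqrt d}\sum_{i=1}^d\frac1{n_i\,\phi(\xi_i)} .
$$

Moving by one pixel changes $\xi_i$ by about $1/(n_i\phi(\xi_i))$. The error is thus that of a bounded displacement in each coordinate, up to the boundary and in any dimension.

**Corollary 2.3.** *Consider an $n\times n$ hole. The error $|\gamma^n_k-G(k/(n+1))|$ is $O(1/n)$ when $k/n$ stays in a compact subset of $(0,1)^2$, and it is $O(1/\sqrt{\log n})$ uniformly in $k$. The largest jump of $\gamma^n$ between two adjacent pixels of $H$ has exact order $1/\sqrt{\log n}$.*

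We next return to (1.1), with $d=2$. Let $f:[0,1]^2\to\{0,1\}$ be a picture and let $R\subset(0,1)^2$ be a closed rectangle with sides parallel to the axes. We assume that $f$ is constant near each point of $\partial R$, except at $2m\ge2$ points which are not corners. Going counterclockwise along $\partial R$, the picture jumps from $0$ to $1$ at the *sources* $a_1,\dots,a_m$, and from $1$ to $0$ at the *sinks* $b_1,\dots,b_m$. We also assume that

$$
\sum_i\|a_i-b_{\pi(i)}\|_1\ \text{ is minimized by a single permutation }\pi. \tag{U}
$$

The *tile* $T_i$ is the closed axis-parallel box with opposite corners $a_i$ and $b_{\pi(i)}$; it may be a segment. In Section 3 we show that (U) holds for almost every position of the jumps, and that it forces the tiles to be disjoint.

**Definition 2.4.** The *mosaic* $u_f$ is defined on $R$ as follows. Outside the tiles, it is the binary picture that jumps exactly across the oriented chords $[a_i,b_{\pi(i)}]$, with value $1$ on their right. In the interior of $T_i$, it equals $G\circ A_i$, where $A_i$ is the orientation-preserving affine map from $T_i$ onto $[0,1]^2$ with $A_i(a_i)=(1,0)$.

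At resolution $N$, take $V=\{1,\dots,N\}^2$, $H=\{k:k/N\in R\}$ and $y_k=f(k/N)+w_k$. Let $\bar x^N$ be given by (1.2), with $\lambda=\lambda_N>0$. The following result is proved in Section 5.

**Theorem 2.5.** *Assume* (U) *and one of the following conditions:*

*(a) $\|w\|_\infty\to0$ and $\lambda/N\to0$;*

*(b) the $w_k$ are independent centered Gaussians of fixed variance, $\lambda/\log N\to\infty$ and $\lambda\log N/N\to0$.*

*Then $\bar x^N_k-u_f(k/N)\to0$, uniformly for $k/N$ in compact subsets of $\operatorname{int}R\setminus\bigcup_i\partial T_i$. In case (b), this holds almost surely.*

Horizontal and vertical edges are thus restored sharply. Every oblique edge is spread over its whole bounding box, with a profile that depends neither on its slope, nor on $\lambda$, nor on the noise.

As noted in [3], the geometric mean underlying (1.2) can be replaced by other concave gauges [2]. In Section 6 we find the limit on the square for every power gauge (Theorem 6.1). The same argument shows that $G$ is the limit in the example of [1, Figure 5].

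## 3. The Solution Set of Inpainting

As in [3], two elements of $\mathbf X(g)$ cannot have differences of opposite signs on an edge, since their midpoint would have smaller variation. The support of the midpoint is therefore the union of their supports, and there is a single maximal support. The function $\log\Pi$ is strictly concave on the solutions with this support, so $C(g)$ is well defined.

All elements of $\mathbf X_\lambda$ have the same image by $\Phi$ [3], so they coincide outside $H$. The only terms of (1.1) and (1.2) that involve the hole are those of $E$. Hence

$$
\bar x=C(\bar x|_{\partial H})\quad\text{on }H. \tag{3.1}
$$

**Proposition 3.1 (Step data).** *For step data, $\mathbf X(g)$ is the set of extensions that are nondecreasing in each coordinate. Its center $\gamma^n$ is strictly increasing in each coordinate, and $\mathcal L\gamma^n=0$ on $H$, where*

$$
(\mathcal Lx)_k=\sum_{i=1}^d\Big(\frac1{x_{k+e_i}-x_k}-\frac1{x_k-x_{k-e_i}}\Big).
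$$

*Proof.* Each grid line through $H$ has variation at least $1$, with equality if and only if $x$ is nondecreasing along it. The extension $x_k=d^{-1}\sum_ik_i/(n_i+1)$, $k\in H$, is strictly increasing along all these lines. So the maximal support is $E$, and $\mathcal L\gamma^n=0$ is the stationarity condition for $\log\Pi$. ∎

The next proof applies the classical exchange of minimum and maximum [13] three times in succession.

**Proposition 3.2 (Comparison).** *If $g\le g'+c$ for a constant $c$, then $C(g)\le C(g')+c$. In particular, $\min g\le C(g)\le\max g$.*

*Proof.* Since $C$ commutes with adding constants, we may take $c=0$. Let $x=C(g)$ and $x'=C(g')$. Then $\check x=\min(x,x')$ extends $g$, and $\hat x=\max(x,x')$ extends $g'$.

On a given edge, let $\alpha,\alpha',\beta,\beta'$ be the differences of $x,x',\check x,\hat x$. We have $\beta+\beta'=\alpha+\alpha'$, and both $\beta$ and $\beta'$ lie between $\alpha$ and $\alpha'$. So either $\{\beta,\beta'\}=\{\alpha,\alpha'\}$, or both lie strictly between. In the second case, call the edge *mixed*.

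On a mixed edge, $|\beta|+|\beta'|\le|\alpha|+|\alpha'|$, strictly if $\alpha\alpha'<0$. Summing over $E$ and using the minimality of $x$ and $x'$, we obtain $\check x\in\mathbf X(g)$, $\hat x\in\mathbf X(g')$, and $\alpha\alpha'\ge0$ on mixed edges.

On these edges we then have $\beta\beta'>\alpha\alpha'\ge0$. Thus $\check x$ and $\hat x$ together have at least as many nonzero differences as $x$ and $x'$, and strictly more if $\alpha\alpha'=0$ on some mixed edge. As $x$ and $x'$ have maximal support, so do $\check x$ and $\hat x$, and $\alpha\alpha'>0$ on mixed edges.

It follows that $\Pi(\check x)\Pi(\hat x)\ge\Pi(x)\Pi(x')$. Uniqueness of the center gives $\check x=x$. ∎

For the rest of this section, $d=2$. If the boxes spanned by $a,b$ and by $a',b'$ have a common point, the triangle inequality through that point gives

$$
\|a-b'\|_1+\|a'-b\|_1\le\|a-b\|_1+\|a'-b'\|_1 . \tag{3.2}
$$

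Hence (U) implies that the tiles are disjoint.

We now view pixels as unit squares. Binary data $g$ become a step function on the boundary of a rectangle, and its sources, sinks and tiles are defined as in Section 2, with jumps at corners allowed. We use the planar duality between least gradient and transport problems; see [7] for its continuous form.

**Proposition 3.3 (Binary data).** *Let $g$ be binary and nonconstant, and assume* (U). *Outside the tiles, $C(g)$ is the binary picture of Definition 2.4. On each tile with nonempty interior, it is a rotated copy of $\gamma^n$, where $n$ lists the side lengths of the tile, with the lower right corner placed at the source.*

*Proof.* Let $H^*$ be the grid formed by the corners and sides of the pixels of $H$. To an extension $x$ of $g$, associate a flow $J$ on $H^*$: along an oriented side, $J$ is the value of $x$ on the right minus its value on the left. The net outflow is $1$ at each $a_i$, $-1$ at each $b_i$, and $0$ elsewhere. The affine map $x\mapsto J$ is injective. It reaches all flows with these outflows, because the cycle space of $H^*$ has dimension $|H|$. The variation of $x$ is $\|J\|_1$.

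Decompose $J$, without cancellation, into cycles and paths from sources to sinks. The masses carried by the paths form a doubly stochastic matrix. By Birkhoff's theorem and (U), $J$ is optimal if and only if $J=\sum_iJ_i$, where $J_i$ is a convex combination of shortest paths from $a_i$ to $b_{\pi(i)}$.

These paths lie in $T_i$, and the tiles are disjoint. So the optimization in Definition 2.1 splits into one problem for each $J_i$. Step data are the special case of one source and one sink at opposite corners. Therefore $J_i$ is the flow of the rotated $\gamma^n$, or the straight path if $T_i$ is a segment.

On the pixels of $T_i$ and their neighbors, $C(g)$ thus equals the rotated $\gamma^n$, together with its step data, up to an additive constant. This constant is zero because $0\le C(g)\le1$. For the same reason, the values on the right and left of a segment tile are $1$ and $0$. Finally, $C(g)$ has no jump outside the tiles. ∎

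**Proposition 3.4 (Genericity).** *Condition* (U) *holds for almost every position of $2m$ alternating sources and sinks on $\partial R$.*

*Proof.* Let $\Gamma$ be the bipartite graph of the pairs $ab$ used by some optimal permutation. The average $\mu$ of all optimal permutations is an optimal transport plan with support $\Gamma$. By Birkhoff's theorem, every optimal plan is supported in $\Gamma$. If two edges $ab$ and $a'b'$ of $\Gamma$ interlace along $\partial R$, their chords meet. By (3.2) we can then exchange a little mass, so $ab'$ and $a'b$ also belong to $\Gamma$.

Suppose that (U) fails. Then $\Gamma$ has a connected component $\Gamma_0$ with at least four points. Edges of different components do not interlace, so every other component lies between two consecutive points of $\Gamma_0$. Components have even size, hence sources and sinks alternate in $\Gamma_0$.

We claim that two consecutive points $a,b$ of $\Gamma_0$ are adjacent in $\Gamma$. Walk along $\partial R$ from $a$ through $b$, and let $b'$ be the first neighbor of $a$. If $b'\ne b$, the set $S$ of points of $\Gamma_0$ strictly between $a$ and $b'$ is nonempty, and it has as many sources as sinks. By connectedness and mass balance in $\mu$, some sink $b''\in S$ is adjacent to a source $a''\notin S$. The choice of $b'$ gives $a''\ne a$. Then $a''b''$ interlaces $ab'$, so $ab''\in\Gamma$, which is a contradiction.

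The points $q_1,\dots,q_{2s}$ of $\Gamma_0$, in cyclic order, therefore form a cycle of $\Gamma$. Mass can be moved around it in both directions, so

$$
\sum_{j=1}^{2s}(-1)^j\|q_{j+1}-q_j\|_1=0 .
$$

There are finitely many possible cycles, and the left side is piecewise affine in the positions. It suffices to show that it is nonconstant on each open piece.

Its derivative as $q_j$ slides along its side vanishes only if $q_j$ is a strict local extremum, along the cycle, of the coordinate parallel to that side. By convexity, such an extremum is a strict global one. If all derivatives vanished, the horizontal sides would carry at most two points, and so would the vertical sides. Since $2s\ge4$, both would carry exactly two. The points on the horizontal sides would then be the leftmost and the rightmost, which is impossible when a point lies on a vertical side. ∎

## 4. A Supersolution and Proof of Theorem 2.2

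We bound $\gamma^n$ from above by an array of the form $F(d^{-1/2}\sum_iz_{k_i})$. The first lemma reduces the sign of $\mathcal L$ on such an array to a one-dimensional condition.

**Lemma 4.1.** *For $\sigma\in\mathbb R$, $0<a\le1$ and $0<b\le+\infty$,*

$$
\frac{\phi(\sigma)}{F(\sigma+b)-F(\sigma)}-\frac{\phi(\sigma)}{F(\sigma)-F(\sigma-a)}\ \ge\ \sigma+\frac1b-\frac1a-\frac{|\sigma|}4a^2-(1+\sigma^2)(a-b)_+ .
$$

*Proof.* By continuity we may assume $b<\infty$. For $v\in\mathbb R$ and $t>0$, let

$$
W(v,t)=\frac{F(v+t/2)-F(v-t/2)}{t\sqrt{\phi(v+t/2)\,\phi(v-t/2)}}=\frac1t\int_{-t/2}^{t/2}e^{vs}\,e^{t^2/8-s^2/2}\,ds .
$$

We have $0\le\log W(0,t)\le t^2/8$. The function $\log W$ is even in $v$. Its second derivative in $v$ is the variance of a law on an interval of length $t$, so it lies in $[0,t^2/4]$. Put $\kappa=t^{-2}(1-W^{-2})$. Since $s\mapsto1-e^{-2s}$ is $2$-Lipschitz on $[0,\infty)$, we get

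$$
0\le\kappa(v,t)\le\frac{1+v^2}4,\qquad|\kappa(v,t)-\kappa(v',t)|\le\frac{|v^2-v'^2|}4 . \tag{4.1}
$$

The function $t\mapsto\phi(\sigma)/|F(\sigma\pm t)-F(\sigma)|-1/t$ tends to $\pm\sigma/2$ as $t\downarrow0$, and its derivative is $\kappa(\sigma\pm t/2,t)$. The left side of the lemma therefore equals

$$
\sigma+\frac1b-\frac1a+\int_0^b\kappa(\sigma+t/2,t)\,dt-\int_0^a\kappa(\sigma-t/2,t)\,dt .
$$

By (4.1), the integrands are nonnegative and differ by at most $|\sigma|t/2$. The second one is at most $1+\sigma^2$ for $t\le1$. Splitting the integrals at $\min(a,b)$ gives the result. ∎

Without its two error terms, Lemma 4.1 would call for a sequence with
$$\frac1{z_{k+1}-z_k}-\frac1{z_k-z_{k-1}}=-z_k .$$
This recursion appears in a model of quantum mechanics [8], and its solutions are known to approach Gaussian quantiles [10]. We need a strict inequality with a margin, and we build a suitable sequence directly.

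Let $\Lambda=\phi\circ F^{-1}$. This function is concave, and $(F^{-1})'=1/\Lambda$. The standard Gaussian tail bounds give, with $\bar t=\min(t,1-t)$,

$$
\Lambda(t)\asymp\bar t\sqrt{\log(1/\bar t)},\qquad|F^{-1}(t)|\lesssim\sqrt{\log(1/\bar t)}, \tag{4.2}
$$

and $|F^{-1}(t)|\sim\sqrt{2\log(1/\bar t)}$ as $\bar t\to0$. All implied constants in this section are absolute.

**Lemma 4.2.** *There are absolute constants $K$ and $n_0\ge3$ such that, for every integer $n\ge n_0$, one can find $z_0<\dots<z_n<z_{n+1}=+\infty$ with the following properties. Put $\ell=\sqrt{\log n}$ and $\delta_k=z_k-z_{k-1}$. For $1\le k\le n$:*

1. *$|z_k|\le2\ell$ and $\delta_k\le1$;*
2. *$z_k+1/\delta_{k+1}-1/\delta_k>\ell\,\delta_k^2+9\ell^2(\delta_k-\delta_{k+1})_+$;*
3. *$z_k\le F^{-1}(t)+K/(n\Lambda(t))$, where $t=k/(n+1)$.*

*Proof. Step 1: perturbed quantiles.* For real $s$ with $\rho:=\min(s,n-s)\ge4$, set

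$$
\theta(s)=\frac{s-s^{-1/2}-(n-s)^{-1/2}}n,\qquad\zeta(s)=F^{-1}(\theta(s)),\qquad\omega=\sqrt{\log(n/\rho)} .
$$

Then $\min(\theta,1-\theta)\asymp\rho/n$, $\theta'\asymp1/n$ and $-\theta''/\theta'\asymp\rho^{-5/2}$. The first two derivatives of $\theta''/\theta'$ are $O(\rho^{-7/2})$ and $O(\rho^{-9/2})$. By (4.2), $|\zeta|\lesssim\omega$ and $\zeta'\asymp1/(\rho\omega)$. Differentiating $\theta'=\phi(\zeta)\zeta'$ gives

$$
\frac{\zeta''}{\zeta'}=\zeta\zeta'+\frac{\theta''}{\theta'} . \tag{4.3}
$$

Since $\omega\ge\sqrt{\log2}$, this identity and its first two derivatives yield $|\zeta^{(j)}|\lesssim\zeta'\rho^{1-j}$ for $j=2,3,4$.

Let $\rho\ge5$ and $\delta^\pm=|\zeta(s\pm1)-\zeta(s)|$. By Taylor's formula,

$$
\delta^+-\delta^-=\zeta''+O(\zeta'\rho^{-3}),\qquad\delta^+\delta^-=\zeta'^2\big(1+O(\rho^{-2})\big),\qquad\delta^\pm\asymp\zeta' .
$$

Together with (4.3), this gives

$$
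\zeta'\Big(\zeta+\frac1{\delta^+}-\frac1{\delta^-}\Big)=-\frac{\theta''}{\theta'}+O(\rho^{-3}).
$$

On the other hand, since $\ell^2=\omega^2+\log\rho$,

$$
\zeta'\Big(\ell(\delta^-)^2+9\ell^2|\delta^+-\delta^-|\Big)\lesssim\frac{\ell^2}{\rho^3\omega^2}\lesssim\frac{\log\rho}{\rho^3}.
$$

For large $\rho$, the term $-\theta''/\theta'\asymp\rho^{-5/2}$ dominates both errors. Hence there is an absolute integer $\rho_0\ge5$ such that

$$
\delta^\pm\le1\quad\text{and}\quad\zeta+\frac1{\delta^+}-\frac1{\delta^-}>\ell(\delta^-)^2+9\ell^2|\delta^+-\delta^-|\qquad\text{whenever }\rho\ge\rho_0 . \tag{4.4}
$$

*Step 2: reaching $+\infty$.* From now on $n$ is large. Put $s_0=n-\rho_0$ and $P=1/(\zeta(s_0+1)-\zeta(s_0))$, so that $P\asymp\ell$. Fix an absolute integer $M\ge2\rho_0$ with $P/M\le\ell/2$. Define

$$
z_k=\zeta(k+M-\rho_0)\quad(0\le k\le n-M+1),\qquad\frac1{\delta_k}=\frac{P\,(n+1-k)}M\quad(n-M+1\le k\le n+1).
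$$

The two rules agree at $k=n-M+1$, and they give $z_{n+1}=+\infty$. We have $z_0\sim-\sqrt2\,\ell$ and $z_{n-M}=\zeta(s_0)\sim\sqrt2\,\ell$. Moreover $\delta_k=O(1/\ell)$ for $n-M<k\le n$. With (4.4), this proves property 1.

For $k\le n-M$, property 2 follows from (4.4). For $k>n-M$, its left side is $z_k-P/M\ge\ell/2$. Its right side is $O(1/\ell)$, because $\delta_{k+1}>\delta_k$.

*Step 3: property 3.* If $k\le n-2M$, then $F(z_k)\le t+M/n\le(1+t)/2$. By concavity, $\Lambda\ge\Lambda(t)/2$ on $[t,(1+t)/2]$. Thus $z_k-F^{-1}(t)\le2M/(n\Lambda(t))$.

If $k>n-2M$, then $n\Lambda\asymp\ell$ on the interval $[t,n/(n+1)]$, whose length is at most $2M/n$. Since $\theta(s_0)\le n/(n+1)$,

$$
z_k-F^{-1}(t)\le\big(z_n-\zeta(s_0)\big)+\Big(F^{-1}\big(\tfrac n{n+1}\big)-F^{-1}(t)\Big)\lesssim\frac1\ell\asymp\frac1{n\Lambda(t)} .\qquad∎
$$

*Proof of Theorem 2.2.* Let $z^i$ be the sequence given by Lemma 4.2 for $n_i$, and let $\ell_i=\sqrt{\log n_i}$. On $H\cup\partial H$, set

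$$
\sigma_k=\frac1{\sqrt d}\sum_iz^i_{k_i},\qquad U_k=F(\sigma_k).
$$

The array $U$ is strictly increasing in each coordinate. It equals $1$ on the upper faces and is positive on the lower ones, so $U\ge\gamma^n$ on $\partial H$.

Fix $k\in H$ and write $\sigma=\sigma_k$. By property 1 and the assumption on the side lengths, $\sigma^2\le8d\ell_i^2$ for every $i$. Let $\delta^-$ and $\delta^+$ be the increments of $z^i$ before and after $k_i$. Apply Lemma 4.1 with $a=\delta^-/\sqrt d$ and $b=\delta^+/\sqrt d$. The $i$-th term of $\phi(\sigma)(\mathcal LU)_k$ is at least

$$
\sigma+\sqrt d\,\Big(\frac1{\delta^+}-\frac1{\delta^-}-\frac{|\sigma|}{4d^{3/2}}(\delta^-)^2-\frac{1+\sigma^2}d(\delta^--\delta^+)_+\Big).
$$

Here $|\sigma|/(4d^{3/2})\le\ell_i$ and $(1+\sigma^2)/d\le9\ell_i^2$. By property 2, the term exceeds $\sigma-\sqrt d\,z^i_{k_i}$. These lower bounds sum to $d\sigma-d\sigma=0$. Hence $\mathcal LU>0$ on $H$.

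Suppose that $\gamma^n-U$ has a positive maximum, necessarily at some $k\in H$. At $k$, the forward differences of $\gamma^n$ are at most those of $U$, and its backward differences are at least those of $U$. All are positive, so $(\mathcal L\gamma^n)_k\ge(\mathcal LU)_k>0$. This contradicts Proposition 3.1.

Thus $F^{-1}(\gamma^n_k)\le\sigma_k$, and property 3 gives the upper bound. The lower bound follows from the symmetry $k_i\mapsto n_i+1-k_i$ in all coordinates, which changes $\gamma^n$ into $1-\gamma^n$ and $\xi$ into $-\xi$. ∎

*Proof of Corollary 2.3.* By (4.2), $n\phi(\xi_i)\gtrsim\ell$ throughout $H$, and $\xi_i$ changes by $O(1/\ell)$ between adjacent pixels. All the upper bounds then follow from Theorem 2.2.

For the lower bound, fix an integer $j$ and let $n$ be large. By symmetry, $\gamma^n=1/2$ at the pixel $(j,n+1-j)$. At the pixel $(2j,n+1-j)$, (4.2) gives $\xi_1+\xi_2\gtrsim1/\ell$, while the error in Theorem 2.2 is $O(1/(j\ell))$. If $j$ is a large enough absolute constant, the two values differ by $\gtrsim1/\ell$. So one of the $j$ jumps between them is $\gtrsim1/\ell$. ∎

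## 5. Noisy Observations and Proof of Theorem 2.5

By (3.1), it remains to control the solutions of (1.1) on $\partial H$. Since we use Proposition 3.2, we need a bound at every pixel.

**Lemma 5.1.** *Assume (a) or (b), and let $\varepsilon,\eta>0$. For $N$ large enough, almost surely in case (b), every $x\in\mathbf X_\lambda$ and every $k\in\partial H$ satisfy*

$$
\inf_Bf-\varepsilon\le x_k\le\sup_Bf+\varepsilon,
$$

*where $B$ is the $\ell^\infty$ ball of radius $\eta$ around $k/N$.*

*Proof.* Call *run* a set of consecutive observed pixels in a row or a column. For large $N$, every run $S$ satisfies

$$
\Big|\sum_{j\in S}w_j\Big|\le\frac\varepsilon4|S|+\nu . \tag{5.1}
$$

In case (a) this holds with $\nu=0$. In case (b), with variance $\varsigma^2$, take $\nu=10\varsigma^2\varepsilon^{-1}\log N$. A given run violates (5.1) with probability at most $2e^{-\varepsilon\nu/(2\varsigma^2)}=2N^{-5}$. There are at most $2N^3$ runs, so the Borel–Cantelli lemma applies.

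We may assume that $\eta$ is small. By symmetry, it suffices to prove the upper bound when $k$ lies just above the hole. Put $L=\lfloor\eta N\rfloor$ and $h=\lceil8\lambda/\varepsilon\rceil$. For large $N$ we have $h\le L$ and $\nu\le2\lambda$. Moreover $\nu h=o(N)$. The rectangle

$$
Q=\{k+(i,j):|i|\le L,\ 0\le j<h\}
$$

consists of observed pixels, and $Q/N\subset B$.

Suppose that $x_k>\sup_Bf+\varepsilon$. Let $A$ be the connected component of $k$ in $\{j\in Q:x_j>\sup_Bf+\varepsilon\}$. Let $e_{\rm in}$ count the edges from $A$ to $Q\setminus A$, and let $e_{\rm out}$ count those from $A$ to $V\setminus Q$. Lowering $x$ slightly on $A$ cannot decrease the objective, so

$$
\varepsilon|A|-\sum_{j\in A}w_j+\lambda(e_{\rm in}-e_{\rm out})\le0 . \tag{5.2}
$$

A maximal run of $A$ contributes $2$, $0$ or $-2$ to $e_{\rm in}-e_{\rm out}$, according as it reaches neither end, one end or both ends of its line in $Q$. There are at most $|A|/h$ full columns and at most $|A|/h$ full rows. Together they contribute at least $-4|A|/h\ge-\varepsilon|A|/(2\lambda)$.

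Let $m_0$ be the number of maximal horizontal runs that reach neither end. Let $m_1\le2h$ be the number of the other maximal horizontal runs. Applying (5.1) to all of them, we deduce from (5.2) that

$$
\frac\varepsilon4|A|+(2\lambda-\nu)m_0\le\nu m_1 .
$$

Hence $m_1\ge1$, and $|A|\ge L$ because $A$ is connected. This gives $\varepsilon L/4\le2\nu h=o(N)$, a contradiction. ∎

*Proof of Theorem 2.5.* Fix a compact set $\mathcal K\subset\operatorname{int}R\setminus\bigcup_i\partial T_i$ and a small $\varepsilon>0$. Move each jump of $f|_{\partial R}$ by $\varepsilon$ along its side, so as to enlarge the set $\{f=1\}$, and call the result $f^+$. Define $f^-$ by shrinking this set in the same way. Let $g^\pm_k$, for $k\in\partial H$, be the value of $f^\pm$ at the point of $\partial R$ nearest to $k/N$. Condition (U) is open. So it holds, with the same $\pi$, for $f^\pm$ and, when $N$ is large, for $g^\pm$.

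By compactness, $f=0$ within a fixed distance of $\{f^+=0\}$, and $f=1$ within a fixed distance of $\{f^-=1\}$. Lemma 5.1 therefore gives $g^--\varepsilon\le\bar x^N\le g^++\varepsilon$ on $\partial H$ for large $N$. By (3.1) and Proposition 3.2,

$$
C(g^-)-\varepsilon\le\bar x^N\le C(g^+)+\varepsilon\quad\text{on }H .
$$

Proposition 3.3 describes $C(g^\pm)$. The tiles that come from a segment $T_i$ stay away from $\mathcal K$. The others have both sides of order $N$, so Theorem 2.2 applies to them. Hence $C(g^\pm)$ converges to $u_{f^\pm}$ uniformly on $\mathcal K$. Finally, $u_{f^\pm}\to u_f$ uniformly on $\mathcal K$ as $\varepsilon\to0$, by continuity of $G$. Letting $\varepsilon\to0$ along a sequence concludes the proof. ∎

## 6. Changing the Gauge

Consider an $n\times n$ hole with step data. For $r<1$, let $\psi(z)=z^r/r$, with $\psi=\log$ if $r=0$. The center for the power gauge of exponent $r$ is

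$$
\gamma^{n,r}=\operatorname*{argmax}_{x\in\mathbf X(g)}\ \sum_{e\in E}\psi\big((D^*x)_e\big).
$$

Let $\chi=\cosh$ on $\mathbb R$ if $r>0$, and let $\chi=\cos$ on $(-\pi/2,\pi/2)$ if $r<0$. Write $F_\alpha$ for the distribution function with density proportional to $\chi^{-\alpha}$. Set $G_0=G$ and

$$
G_r(t)=F_{2/r}\Big(\frac{F_{1/r}^{-1}(t_1)+F_{1/r}^{-1}(t_2)}2\Big)\qquad(r\ne0).
$$

**Theorem 6.1.** *For every $r<1$, we have $\gamma^{n,r}_{\lceil nt\rceil}\to G_r(t)$ locally uniformly on $(0,1)^2$. The same holds if the edges leading to $\partial H$ are dropped from the sum and the corner values $x_{(1,1)}=0$ and $x_{(n,n)}=1$ are imposed.*

The second setting, with $r=0$, is that of [1, Figure 5].

*Proof. Step 1: a calibration.* Let $p_i=\psi'(\partial_iG_r)>0$. We construct positively oriented coordinates $(s,\tau)$ on the open square, ranging over a product of intervals, such that $G_r$ is a function of $s$ increasing from $0$ to $1$, and

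$$
p_1\,dt_2-p_2\,dt_1=\varrho(\tau)\,d\tau\quad\text{with }\varrho>0\text{ integrable}. \tag{6.1}
$$

If $r=0$, put $\xi_i=F^{-1}(t_i)$, $s=(\xi_1+\xi_2)/\sqrt2$ and $\tau=(\xi_2-\xi_1)/\sqrt2$. Then $p_i=\sqrt2\,\phi(\xi_i)/\phi(s)$. Since $\phi(\xi_1)\phi(\xi_2)=\phi(s)\phi(\tau)$, (6.1) holds with $\varrho=2\phi$.

If $r\ne0$, put $\xi_i=F_{1/r}^{-1}(t_i)$, $s=(\xi_1+\xi_2)/2$ and $v=(\xi_2-\xi_1)/2$. Take $\tau=\sinh v/\cosh s\in\mathbb R$ if $r>0$, and $\tau=\sin v/\cos s\in(-1,1)$ if $r<0$. With $\pm$ denoting the sign of $r$, the addition formulas give

$$
\chi(\xi_1)\chi(\xi_2)=\chi(s)^2(1\pm\tau^2),\qquad\chi(\xi_1)\,d\xi_2-\chi(\xi_2)\,d\xi_1=2\chi(s)^2\,d\tau .
$$

Up to constant factors, $\partial_iG_r=\chi(s)^{-2/r}\chi(\xi_i)^{1/r}$ and $dt_i=\chi(\xi_i)^{-1/r}d\xi_i$. So (6.1) holds with $\varrho$ proportional to $(1\pm\tau^2)^{-1/r}$, which is integrable.

Let $u:(0,1)^2\to[0,1]$ be locally Lipschitz and nondecreasing in each variable. Taking the exterior product of $du$ with (6.1), we obtain

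$$
\int p\cdot\nabla u\,dt=\int\varrho(\tau)\int\partial_su\,ds\,d\tau\le\int\varrho,
$$

with equality for $u=G_r$. In particular, $\psi(\partial_iG_r)=p_i\,\partial_iG_r/r$ is integrable when $r\ne0$. It is also integrable when $r=0$, being quadratic in $\xi$. Setting $\mathcal E(u)=\int\sum_i\psi(\partial_iu)$, we conclude that

$$
\int\sum_i\Big(\psi(\partial_iG_r)+p_i\,(\partial_iu-\partial_iG_r)-\psi(\partial_iu)\Big)\le\mathcal E(G_r)-\mathcal E(u). \tag{6.2}
$$

The integrand is a nonnegative convex function of $\nabla u$, and it vanishes only at $\nabla G_r$.

*Step 2: the discrete energy.* The array $\gamma^{n,r}$ maximizes $\mathcal E_n(x)=n^{-2}\sum_e\psi(n(D^*x)_e)$. Let $\tilde x_k$ be the mean of $G_r$ over the $k$-th cell of side $1/n$.

For an edge $e$ of direction $i$ inside $H$, the number $n(D^*\tilde x)_e$ is the mean of $\partial_iG_r$ against a tent weight of mass $n^{-2}$, supported on the two cells. For an edge leading to $\partial H$, it is at least half of the mean against a half tent. For each $i$, all these weights sum to $1$. Jensen's inequality and the integrability of $\psi(\partial_iG_r)$ give

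$$
\liminf\mathcal E_n(\gamma^{n,r})\ge\liminf\mathcal E_n(\tilde x)\ge\mathcal E(G_r).
$$

In the second setting, we move the two corner values of $\tilde x$ to $0$ and $1$, which only increases the differences.

Let $u_n$ be the piecewise bilinear function with value $\gamma^{n,r}_k$ at the point $\big(\frac{k_1-1}{n-1},\frac{k_2-1}{n-1}\big)$. By concavity of $\psi$,

$$
\mathcal E(u_n)\ge(n-1)^{-2}\sum_ec_e\,\psi\big((n-1)(D^*\gamma^{n,r})_e\big),
$$

where $c_e\in[0,1]$, and $c_e=1$ for all but $O(n)$ edges. Each value of $\psi$ in this sum is at most $\psi(n)_+=o(n)$. Therefore $\liminf\mathcal E(u_n)\ge\mathcal E(G_r)$.

*Step 3: convergence.* By (6.2), every subsequence has a further subsequence along which $\nabla u_n\to\nabla G_r$ almost everywhere. Apply Fatou's lemma on a horizontal and a vertical segment. For almost all $t\le t'$, we get

$$
\liminf\big(u_n(t')-u_n(t)\big)\ge G_r(t')-G_r(t).
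$$

Using $u_n(t)\ge0$ and letting $t\to(0,0)$ gives $\liminf u_n\ge G_r$ almost everywhere. Using $u_n(t')\le1$ and letting $t'\to(1,1)$ gives $\limsup u_n\le G_r$ almost everywhere. Since the $u_n$ are monotone and $G_r$ is continuous, the convergence is locally uniform. ∎

For $r=0$, inequality (6.2) gives $\int\log(\partial_1u\,\partial_2u)\le-\log2$. This is a relative of the entropy power inequality, and the combination of a quantile transform with a Gaussian rotation is the device used in Rioul's proof of that inequality [12]. The Gaussian profile is a property of the analytic center, and not of a typical solution. Indeed, a uniformly random element of $\mathbf X(g)$ is governed by the limit shape of square Young tableaux [11].

If $r\ge0$, then $G_r$ takes the boundary values $0$ and $1$ on the open sides of the square. If $r<0$, its trace on the lower side is $F_{2/r}(\xi_1/2-\pi/4)>0$, and the other sides behave symmetrically. So the outline of the hole remains visible in the limit exactly when $r<0$.

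This applies to the usual smoothing of total variation. Since
$$\sqrt{z^2+\varepsilon^2}=|z|+\frac{\varepsilon^2}{|z|+\sqrt{z^2+\varepsilon^2}},$$
the extension of $g$ that minimizes $\sum_e\sqrt{(D^*x)_e^2+\varepsilon^2}$ tends to $\gamma^{n,-1}$ as $\varepsilon\to0$. Its limit as $n\to\infty$ is

$$
G_{-1}(t)=\frac12+\frac{\vartheta+\sin\vartheta}{2\pi},\qquad\vartheta=\arcsin(2t_1-1)+\arcsin(2t_2-1).
$$

We end with an example that can be checked by hand. For a $3\times3$ hole, the solution of $\mathcal L\gamma^n=0$ and its Gaussian approximation are

$$
\gamma^n=\begin{pmatrix}0.15&0.30&0.50\\0.30&0.50&0.70\\0.50&0.70&0.85\end{pmatrix},\qquad\big(G(k/4)\big)_k\approx\begin{pmatrix}0.17&0.32&0.50\\0.32&0.50&0.68\\0.50&0.68&0.83\end{pmatrix}.
$$
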